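# Derandomization Results for Stationary Policies in Finite-Horizon Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a stationary policy gains from tossing coins in a fully observable Markov decision process with non-negative rewards and a finite horizon $H$. The gain is unbounded, but only polynomial in $H$. Every randomized stationary policy can be rounded to a deterministic one at a loss of a factor $O(H^2\log H)$, whatever the number of states and actions. The rounding simulates the policy and keeps the last action used in each state. For processes whose only cycles are self-loops, it loses a factor $O(\sqrt H\log H)$, and we show that this is best possible. With $O(H\log H)$ extra steps, any fixed fraction less than 1 of the performance can be recovered in every process.

## 1. Introduction

A controller without a clock can still toss a coin. If it repeats an action until the coin says stop, it has a crude timer, and a timer is useful before a deadline. In this work we measure how useful.

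Lusena, Goldsmith, and Mundhenk (2001) study multiplicative guarantees for stationary policies over a finite horizon, for both partially observable and fully observable Markov decision processes (POMDPs and MDPs). Their stationary policies are deterministic, and they ask how close an efficient algorithm can come to the best one. There is a question that comes before efficiency: *how close is the best deterministic stationary policy to the best randomized one?*

For POMDPs, their reduction from 3SAT already answers it. On the process built from an unsatisfiable formula, every deterministic stationary policy earns 0, while a fair coin earns a positive amount. For discounted infinite-horizon MDPs, coins are worth nothing. The fully observable finite-horizon case lies between these, and it is our subject.

Let $\rho(H)$ be the supremum of the ratio between the randomized and the deterministic stationary value, over all finite MDPs with non-negative rewards and horizon $H$. We prove that

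$$\Omega(\sqrt H\log H)\ \le\ \rho(H)\ \le\ H^2(1+\ln 4H).$$

We do not close this gap in general. We do close it for *progressive* MDPs, those whose only cycles are self-loops. Table 1 collects the results.

| process | horizon | loss from determinism | source |
|---|---|---|---|
| POMDP | finite | can be infinite | known |
| MDP | $\infty$, discounted | none | known |
| MDP | $H$ | $O(H^2\log H)$ | Theorem 4.2 |
| progressive MDP | $H$ | $\Theta(\sqrt H\log H)$ | Theorems 4.4, 5.1 |
| MDP with $n$ states | $n$ | $\Omega(n^{1/3})$ and $O(n^2\log n)$ | Theorems 4.2, 5.2 |
| MDP | $H$, extended by $O(\frac H\varepsilon\log\frac H\varepsilon)$ | $1+O(\varepsilon)$ | Theorem 4.5 |

Table 1: Worst-case factors lost by deterministic stationary policies

Two obvious approaches to the upper bound fail. The first draws an action independently in each state. Take a line of $k$ states, each offering "wait" and "advance," with a reward at the end. A fair coin almost always arrives within $3k$ steps, but its independent rounding arrives with probability $2^{-k}$. The second approach bounds the randomized value by the time-dependent value. These two can differ by a factor $2^{\Omega(H)}$ (Proposition 5.3).

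### 1.1 Mixtures and Roundings

Under discounting, the expected state-action counts of a randomized stationary policy are exactly a mixture of those of deterministic ones (Altman, 1999). The closest earlier work that we know is by Feinberg and Rothblum (2012), who study how to split a policy in this way under total-reward criteria. Our result is an approximate splitting theorem for counts that are cut off at a deadline.

In games, Kuhn (1953) showed how to replace local coin tosses by one initial lottery. This can fail when the same decision is met twice (Piccione & Rubinstein, 1997). Singh, Jaakkola, and Jordan (1994) showed that coins can help arbitrarily much in POMDPs. For finite-horizon MDPs, Chatterjee and Ibsen-Jensen (2012) bound the size of the counter that a near-optimal policy needs. Li, Wang, and Yang (2021) compare stationary with time-dependent policies, at a loss that depends on the number of states.

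Our rounding adapts the last-exit construction of random spanning trees (Anantharam & Tsoucas, 1989; Broder, 1989; Aldous, 1990; see also Wilson, 1996). We also use the standard determinant formula for loop-erased walks (Lawler & Limic, 2010, Chapter 9). The main new step is a differential inequality in the discount factor, Lemma 4.1, which turns these discounted identities into a guarantee at a deadline.

### 1.2 Structure of This Paper

Section 2 fixes notation, and Section 3 describes the rounding. Section 4 proves the upper bounds and Section 5 the lower bounds. The proof of the differential inequality is in Appendix A.

## 2. Definitions

### 2.1 Processes, Policies, and Performances

An MDP is a tuple $M=(\mathcal S,s_0,\mathcal A,t,r)$ with finitely many states and actions. Action $a$ in state $s$ earns $r(s,a)\ge0$ and leads to $s'$ with probability $t(s,a,s')$. If these probabilities sum to less than 1, the process halts with the remaining probability. We call $M$ *progressive* if it can never return to a state that it has left.

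A *randomized stationary policy* $\sigma$ draws an action from $\sigma(\cdot\mid s)$ afresh at each visit to $s$. A *deterministic stationary policy* is a table $\pi\in\mathcal A^{\mathcal S}$. For a policy $\tau$ of either kind, let $N^H_\tau(s,a)$ be the expected number of steps among $0,\dots,H-1$ at which $a$ is taken in $s$. The performance of $\tau$ is

$$\mathit{perf}_H(M,\tau)=\sum_{s,a}r(s,a)\,N^H_\tau(s,a).$$

The *value* of a class of policies is the best performance in that class. We assume $H\ge2$.

### 2.2 Generating Functions and Skeletons

Let $P_\tau$ be the transition matrix of $\tau$. For $U\subseteq\mathcal S$, put

$$\Delta^U_\tau(z)=\det(I-zP_\tau|_U),\qquad G^U_\tau(z)=(I-zP_\tau|_U)^{-1}.$$

The determinant is positive on $[0,1)$, and it is 1 if $U$ is empty. The entry $G^U_\tau(u,s)$ is the generating function, by length, of walks from $u$ to $s$ inside $U$. Cramer's rule and Jacobi's formula give

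$$G^U_\tau(s,s)=\frac{\Delta_\tau^{U\setminus\{s\}}}{\Delta^U_\tau},\qquad -z\frac{d}{dz}\ln\Delta^U_\tau=\operatorname{tr}(G^U_\tau-I).\tag{1}$$

For a power series $B=\sum_j B_jz^j$, write $B[\le x]=\sum_{j\le x}B_j$.

Consider a finite trajectory of state-action pairs. Let $s_1$ be its first state and $a_1$ the action at the *last* visit to $s_1$. Let $s_2$ be the state following that visit and $a_2$ the action at the last visit to $s_2$, and so on. The resulting sequence $\gamma=(s_1,a_1,\dots,s_k,a_k)$ is the *skeleton* of the trajectory. Its states are distinct, and it ends with the same pair as the trajectory.

Put $W=\mathcal S\setminus\{s_1,\dots,s_k\}$, $\tau(\gamma)=\prod_{i\le k}\tau(a_i\mid s_i)$, and $t(\gamma)=\prod_{i<k}t(s_i,a_i,s_{i+1})$. The trajectories with skeleton $\gamma$ are obtained, each exactly once, by inserting at every $s_i$ a closed walk that avoids $s_1,\dots,s_{i-1}$. By (1), the inserted steps have generating function

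$$F_\tau=\prod_{i=1}^kG_\tau^{\mathcal S\setminus\{s_1,\dots,s_{i-1}\}}(s_i,s_i)=\frac{\Delta^W_\tau}{\Delta^{\mathcal S}_\tau}.\tag{2}$$

We suppress the dependence of $F_\tau$ on $\gamma$. Summing over the skeletons that start in $s_0$, end in $(s,a)$, and have $k\le H$, we get

$$N^H_\tau(s,a)=\sum_\gamma t(\gamma)\,\tau(\gamma)\,F_\tau[\le H-k].\tag{3}$$

## 3. Last-Action Rounding

Fix $\sigma$, a number $\lambda\in(0,1)$, and a set $U\subseteq\mathcal S$. A *run in $U$* starts in some state $u\in U$ and edits a table $\pi\in\mathcal A^U$. In its current state $s$, it draws $a$ from $\sigma(\cdot\mid s)$ and writes $\pi(s):=a$. It then moves to $s'\in U$ with probability $\lambda t(s,a,s')$, and it stops with the remaining probability. A run never reads the table.

The *last-action rounding* of $\sigma$ with parameter $\lambda$ performs one run in $\mathcal S$ from each state in turn, and outputs the final table. It ignores the rewards and takes at most $|\mathcal S|/(1-\lambda)$ simulated steps in expectation.

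To describe its output, define

$$\nu^U_\lambda(\pi)=\frac{\Delta^U_\pi(\lambda)}{\Delta^U_\sigma(\lambda)}\prod_{s\in U}\sigma(\pi(s)\mid s).$$

This is a probability distribution on $\mathcal A^U$, because the determinant is linear in each row.

**Lemma 3.1** *Start a run in $U$ from $u$, with a table drawn from $\nu=\nu^U_\lambda$. The expected number of times that it is in $s$ with table $\pi$, just before writing, is $\nu(\pi)G^U_\pi(u,s)$, evaluated at $z=\lambda$. The final table has distribution $\nu$.*

**Proof** Let $m(\pi,s)=\nu(\pi)G^U_\pi(u,s)$. The product $\Delta^U_\pi G^U_\pi(u,s)$ is a cofactor that omits row $s$. Hence $m(\pi,s)$ is $\sigma(\pi(s)\mid s)$ times a function of the other entries of $\pi$, and writing preserves $m$.

Moving sends $m$ to $m-m_0$, where $m_0$ is the initial distribution of table and state. This is the identity $G^U_\pi\,\lambda P_\pi|_U=G^U_\pi-I$. So $m=m_0+mK$, where $K$ is the kernel of one write followed by one move. The expected counts satisfy the same equation. Its solution is unique, since $K$ has row sums at most $\lambda$.

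The probability of stopping with table $\pi$ is therefore

$$\nu(\pi)\,\big[G^U_\pi(I-\lambda P_\pi|_U)\mathbf 1\big](u)=\nu(\pi).\qquad\square$$

**Corollary 3.2** *The last-action rounding has distribution $\nu^{\mathcal S}_\lambda$.*

**Proof** Every entry is overwritten, so the initial table is irrelevant. Draw it from $\nu^{\mathcal S}_\lambda$ and apply Lemma 3.1 to each run. □

We will also need to control how this distribution changes with $\lambda$. For a function $h$ on tables, let $\partial_sh(\pi)\ge0$ be the largest increase of $h$ obtainable by rewriting the single entry $\pi(s)$.

**Lemma 3.3** *For every fixed $h:\mathcal A^U\to\mathbb R$,*

$$-\lambda\frac d{d\lambda}\,\mathbb E_{\nu^U_\lambda}[h]\ \le\ \frac\lambda{1-\lambda}\ \mathbb E_{\nu^U_\lambda}\sum_{s\in U}G^U_\pi(s,s)\,\partial_sh(\pi),$$

*where $G^U_\pi$ is evaluated at $\lambda$.*

**Proof** We drop the superscript $U$. By (1), the left side equals

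$$\sum_u\Big(\mathbb E_\nu\big[(G_\pi(u,u)-1)h(\pi)\big]-(G_\sigma(u,u)-1)\,\mathbb E_\nu[h]\Big).$$

Take a run from $u$ with initial table $\pi_0\sim\nu$. Let $X_i$ be its position after $i$ moves, and $\pi_i$ its table after $i$ writes. The positions are independent of $\pi_0$. So, by Lemma 3.1, the summand for $u$ is

$$\mathbb E\sum_{i\ge1:\,X_i=u}\big(h(\pi_i)-h(\pi_0)\big)\ \le\ \mathbb E\sum_{j\ge0}\partial_{X_j}h(\pi_j)\cdot\#\{i>j:X_i=u\}.$$

By the Markov property and Lemma 3.1, the right side is

$$\sum_{\pi,s}\nu(\pi)\,G_\pi(u,s)\,\partial_sh(\pi)\,(G_\sigma-I)(s,u).$$

Now use $G_\pi(u,s)\le G_\pi(s,s)$ and $\sum_u(G_\sigma-I)(s,u)\le\lambda/(1-\lambda)$. □

## 4. Approximability by Deterministic Policies

We compare the two policies one skeleton at a time. Fix a skeleton $\gamma$ with $k$ states and $\sigma(\gamma)t(\gamma)>0$, and an integer $x\ge0$. We identify a table $\pi\in\mathcal A^W$ with the policy that extends it by the actions of $\gamma$.

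Given $\lambda$ and a policy $\tau$, let $Z_\tau$ be the random integer with $\Pr[Z_\tau=j]=(F_\tau)_j\lambda^j/F_\tau(\lambda)$. It is the time spent in loops, reweighted by the discount. Put

$$\kappa_\tau(\lambda)=\mathbb E\big[\lambda^{x-Z_\tau};\,Z_\tau\le x\big]=\frac{\lambda^xF_\tau[\le x]}{F_\tau(\lambda)}\in(0,1].$$

Averaging over the entries off the skeleton, put

$$\kappa(\lambda)=\mathbb E_{\nu^W_\lambda}[\kappa_\pi(\lambda)],\qquad\Psi(\lambda)=\mathbb E_{\nu^W_\lambda}\Pr[Z_\pi\le x].$$

Note that $\Psi(\lambda)\to1$ as $\lambda\to0$, and that $\kappa(\lambda)\ge\lambda^x\Psi(\lambda)$.

By (2), $\nu^{\mathcal S}_\lambda(\pi)F_\pi(\lambda)=\sigma(\gamma)\,\nu^W_\lambda(\pi)F_\sigma(\lambda)$. Hence

$$\sum_{\pi\in\mathcal A^W}\nu^{\mathcal S}_\lambda(\pi)\,F_\pi[\le x]=\sigma(\gamma)\,F_\sigma(\lambda)\,\lambda^{-x}\kappa(\lambda).\tag{4}$$

With $x=H-k$, this says that rounding multiplies the term of $\gamma$ in (3), in expectation, by

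$$R(\lambda)=\kappa(\lambda)/\kappa_\sigma(\lambda)\ \ge\ \kappa(\lambda).$$

The quantity $\kappa$ measures the chance that the loops end shortly before the deadline. For a particular $\lambda$ it can be exponentially small. The next lemma says that, as $\lambda$ grows, probability cannot pass from "on time" to "late" without making $\kappa$ large along the way.

**Lemma 4.1** *For $0<\lambda<1$,*

$$-\Psi'(\lambda)\ \le\ \frac{k}{1-\lambda}\Big(x+\frac1{1-\lambda}\Big)\kappa(\lambda).$$

The proof is in Appendix A.

The best $\lambda$ depends on the skeleton, so we choose it at random. Let $\lambda_1=1-1/H$. Let $\mu$ be the measure with a unit atom at $\lambda_1$ and density $1/(\sqrt\lambda(1-\lambda))$ on $(0,\lambda_1)$. Its mass is

$$|\mu|=1+\ln\frac{(1+\sqrt{\lambda_1})^2}{1-\lambda_1}\le1+\ln4H.$$

The *rounding for horizon $H$* is last-action rounding with $\lambda$ drawn from $\mu/|\mu|$.

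**Theorem 4.2** *Let $\pi$ be the rounding of $\sigma$ for horizon $H$. Then, for every initial state and all $s$ and $a$,*

$$\mathbb E\,N^H_\pi(s,a)\ \ge\ \frac{N^H_\sigma(s,a)}{H^2(1+\ln4H)}.$$

*In particular, $\rho(H)\le H^2(1+\ln 4H)$.*

**Proof** Take $x=H-k$. For $\lambda\le\lambda_1$,

$$k\Big(x+\frac1{1-\lambda}\Big)\le(H-x)(H+x)\le H^2.$$

Also $\Psi(\lambda_1)\le\lambda_1^{-x}\kappa(\lambda_1)\le e\,\kappa(\lambda_1)$, since $x\le H-1$. Integrating Lemma 4.1 gives

$$1\ \le\ e\,\kappa(\lambda_1)+H^2\int_0^{\lambda_1}\frac{\kappa(\lambda)}{1-\lambda}\,d\lambda\ \le\ H^2\int R\,d\mu.$$

So every term of (3) keeps at least a fraction $1/(H^2|\mu|)$ in expectation. Sum over the skeletons. The bound on $\rho(H)$ follows because rewards are non-negative. □

The bound does not involve the number of states. It therefore extends to two other settings considered by Lusena et al. (2001).

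**Corollary 4.3** *For fully observable MDPs with non-negative rewards, the same bound holds between randomized and deterministic free finite memory policies with a given set of memory states. For an MDP represented by a two-phase temporal Bayes net, with a horizon polynomial in the size of the net, the ratio of the two stationary values is polynomial in that size.*

**Proof** A policy with memory states $\mathcal M$ is a stationary policy for the MDP with states $\mathcal S\times\mathcal M$ and actions $\mathcal A\times\mathcal M$. The second statement is immediate. □

For progressive MDPs, the same rounding does much better.

**Theorem 4.4** *If $M$ is progressive, then Theorem 4.2 holds with $96\sqrt H$ in place of $H^2$.*

**Proof** Again take $x=H-k$. Here $F_\pi=\prod_i(1-q_iz)^{-1}$ with $q_i=t(s_i,a_i,s_i)$, whatever the table on $W$. So $Z=Z_\pi$ is a sum of independent geometric variables, and $\Psi=\Pr[Z\le x]$. The mean $Y(\lambda)$ of $Z$ is non-decreasing and at most $H\lambda/(1-\lambda)$. The variance is at most $Y+Y^2$.

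The coefficients $\Lambda_j=\sum_iq_i^j$ $(j\ge1)$ of $\Lambda=zF_\pi'/F_\pi$ are non-increasing. Hence $\sum_{j>y}\Lambda_j\lambda^j\le\lambda^yY$ for all integers $y\ge0$. By identity (8) of Appendix A,

$$-\Psi'\le(Y/\lambda)\,\kappa.$$

Let $\lambda_2$ be the largest $\lambda\le\lambda_1$ with $Y(\lambda)\le2(x+1)$. If $\lambda_2<\lambda_1$, then at $\lambda_2$ we have $Y=2(x+1)$ and $\mathbb EZ^2\le3Y^2$. The Paley–Zygmund inequality gives $\Pr[Z>Y/2]\ge1/12$, so $\Psi(\lambda_2)\le11/12$. If $\lambda_2=\lambda_1$, then $\Psi(\lambda_2)\le e\kappa(\lambda_1)$. In both cases,

$$\frac1{12}\ \le\ e\,\kappa(\lambda_1)+\int_0^{\lambda_2}\frac Y\lambda\,\kappa_\sigma R\,d\lambda.\tag{5}$$

On the range of integration,

$$Y/\lambda\le4\sqrt{H(x+1)/\lambda}.$$

For $\lambda\le\frac12$, this follows from the geometric mean of the bounds $2H$ and $2(x+1)/\lambda$. For $\lambda>\frac12$, it follows from $Y/\lambda\le4(x+1)$ and $x+1\le H$.

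It remains to bound $\kappa_\sigma$. The variable $Z_\sigma$ is also a sum of independent geometric variables. Each of them is Poisson with a random, exponentially distributed mean, so $Z_\sigma$ is a mixture of Poisson variables. Thus $\Pr[Z_\sigma=j]\le e^{-j}j^j/j!\le(j+1)^{-1/2}$. Chebyshev's sum inequality for oppositely ordered sequences gives

$$\kappa_\sigma\le\sum_{j=0}^x\frac{\lambda^{x-j}}{\sqrt{j+1}}\le\frac{2}{(1-\lambda)\sqrt{x+1}}.$$

Substituting both bounds into (5) yields $\frac1{12}\le8\sqrt H\int R\,d\mu$. Sum over the skeletons as before. □

In every MDP, almost all of the loss disappears if the deterministic policy is given more time.

**Theorem 4.5** *Let $0<\varepsilon\le\frac12$, $T=H/\varepsilon$, and $d=\lceil5T\ln T\rceil$. For every randomized stationary policy $\sigma$ there is a deterministic stationary policy $\pi$ with*

$$\mathit{perf}_{H+d}(M,\pi)\ge(1-2\varepsilon)\,\mathit{perf}_H(M,\sigma).$$

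**Proof** Let $\lambda_*=1-1/T$. With probability $1-\varepsilon$, round with parameter $\lambda_*$. Otherwise, draw the parameter from the density $1/((1-\lambda)\ln T)$ on $(0,\lambda_*)$.

Fix a skeleton with $k\le H$, and define $\kappa$ and $\Psi$ using $x=H+d-k$. We have $F_\sigma(\lambda)\ge\lambda^{H-k}F_\sigma[\le H-k]$. So, by (4), the expected term of this skeleton in $N_\pi^{H+d}$ is at least $\lambda^{-d}\kappa(\lambda)$ times its term in $N^H_\sigma$.

Write $\psi=\Psi(\lambda_*)$. At $\lambda_*$, this factor is at least $\lambda_*^H\psi\ge(1-\varepsilon)\psi$. For smaller $\lambda$ we have $\lambda^{-d}\ge T^5$, and Lemma 4.1 gives

$$1-\psi\le H(d+2T)\int_0^{\lambda_*}\frac{\kappa(\lambda)}{1-\lambda}\,d\lambda.$$

Since $T\ge4$, we have $d+2T\le7T\ln T$. The factor, averaged over $\lambda$, is therefore at least

$$(1-\varepsilon)^2\psi+\frac{T^5}{7T^2\ln^2T}(1-\psi)\ \ge\ 1-2\varepsilon.$$

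Summing over skeletons and rewards proves the claim in expectation, and hence for some table. □

## 5. Non-Approximability by Deterministic Policies

The lower bounds are unconditional. They use the coin as a timer. A randomized policy can spend nearly all of its spare time trying for bonuses, without deciding how many it will win. A deterministic policy must fix that number in advance.

**Theorem 5.1** *There are progressive MDPs with two actions and $O(H^2)$ states whose randomized stationary value is $\Omega(\sqrt H\log H)$ times their deterministic stationary value.*

**Proof** We may assume $H=2k+1$, adding a dummy initial state if $H$ is even. The main states are the pairs $(i,j)$ with $0\le j\le i\le k$, and the process starts in $(0,0)$. Fix $0<\delta\le1/(2H)$. For $i<k$ there are two actions.

- *Go* leads to $(i+1,j)$.
- *Try* leads to $(i+1,j+1)$ with probability $\delta$. Otherwise it fails and leaves the state unchanged.

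For $j\le k/10$, a path of $2j$ forced steps leads from $(k,j)$ to a state that pays $r_j$ once. This reward is collected if and only if at most $x_j=k-2j$ tries failed. We set

$$r_j=\delta^{-j}\binom{x_j+j}{j}^{-1}.$$

All other rewards are 0.

A deterministic policy follows a single route through the grid, with some number $j$ of states in which it tries. There are $\binom{x_j+j}j$ ways to distribute at most $x_j$ failures among these states. Each has probability at most $\delta^j$, so the performance is at most 1.

Now let $\sigma$ try with probability $p$ in every state. Let $X$ be negative binomial, with $\Pr[X=y]=\binom{y+k-1}yp^y(1-p)^k$. We sum over the positions of the successes and failures, and use $(1-\delta)^H\ge\frac12$. The expected reward from $(k,j)$ is then at least

$$\frac12\Big(\frac p{1-p}\Big)^j\,\frac{\binom kj}{\binom{x_j+j}j}\,\Pr[X\le x_j].\tag{6}$$

Take $p=\frac12$ and $\sqrt k\le j\le k/10$, and put $m=k-j$. Then $\Pr[X\le x_j]=\Pr[B\ge k]$, where $B$ counts the heads in $2m$ fair tosses. Cancelling factorials gives

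$$\frac{\binom kj}{\binom{k-j}j}\Pr[B=k]=\binom{2m}m4^{-m}\ge\frac1{2\sqrt k}.$$

For $0\le i\le j$,

$$\frac{\Pr[B=k+i+1]}{\Pr[B=k+i]}=\frac{k-2j-i}{k+i+1}\ge1-\frac{5j}k.$$

Since $k/(10j)\le j$, it follows that $\Pr[B=k+i]\ge\frac12\Pr[B=k]$ for $0\le i\le k/(10j)$. So (6) is at least $\sqrt k/(80j)$. The sum over $\sqrt k\le j\le k/10$ is $\Omega(\sqrt k\log k)$. □

Thus Theorem 4.4 is optimal up to a constant factor, even against methods that know the rewards and have unlimited time. The gap remains polynomial under the convention of Lusena et al. (2001) that the horizon equals the number of states.

**Theorem 5.2** *For infinitely many $n$, there is an MDP with $n$ states, two actions, and horizon $n$ for which the ratio of the two stationary values is $\Omega(n^{1/3})$.*

**Proof** Let $k$ be large and $J=\lfloor\sqrt k\rfloor$. Use the states $(i,j)$ with $0\le i\le k$ and $0\le j\le J$, together with a sink. Then $n=(k+1)(J+1)+1$. The transitions are as before, except that trying at $j=J$ leads to the sink. The reward $r_j$ is paid directly at $(k,j)$, and the process then enters the sink. We define $r_j$ as before, now with $x_j=x=n-1-k$ for every $j$.

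Deterministic policies again earn at most 1, and (6) holds for $j<J$. Choose $p$ so that $u=p/(1-p)$ equals $x/(k+4\sqrt k)$, which is at least 1. Then $X$ has mean $ku$ and variance at most $2ku^2$. Chebyshev's inequality gives $\Pr[X\le x]\ge7/8$. Moreover,

$$u^j\frac{\binom kj}{\binom{x+j}j}\ge\Big(\frac{u(k-j)}{x+j}\Big)^j\ge\Big(\frac{k-\sqrt k}{k+5\sqrt k}\Big)^{\sqrt k}\ge e^{-7}.$$

So the randomized policy earns $\Omega(J)=\Omega(n^{1/3})$. □

Finally, Theorem 4.2 depends on the policy being stationary. A true clock can be worth exponentially more than a coin.

**Proposition 5.3** *For every $\ell\ge1$ there is an acyclic MDP with horizon $3\ell+1$ whose time-dependent value is at least $2^{\ell-1}$ times its randomized stationary value.*

**Proof** Take a complete binary search tree of depth $\ell$. Its internal nodes $v$ have keys $c_v\in\{1,\dots,2^\ell-1\}$, and its leaves have the keys $\frac12,\frac32,\dots,2^\ell-\frac12$. Let $\eta=2^{-\ell}$. The process starts at the root.

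From $v$, it reaches a decision state $v'$ in two steps with probability $\frac12$, which we record as $b_v=1$. It reaches $v'$ in one step with probability $\eta^{c_v}/2$, recorded as $b_v=0$. Otherwise it halts. At $v'$, action $a_v=1$ leads to the left child in one step, and $a_v=0$ leads to the right child in two steps. A leaf pays $\eta^{-\sum c_v(1-a_v)}$ once, where the sum is along its branch.

A trajectory is on time if and only if $\sum(a_v-b_v)\ge0$. It then contributes $2^{-\ell}\eta^{E}$ to the performance, where, for the key $c$ of its leaf,

$$E=\sum c_v(a_v-b_v)=\sum(c_v-c)(a_v-b_v)+c\sum(a_v-b_v).$$

By the search-tree property, each term $(c_v-c)(a_v-b_v)$ is positive unless $a_v=b_v$. So the integer $E$ is at least 1 unless $a_v=b_v$ along the whole branch.

A deterministic stationary policy fixes the branch, and therefore earns at most $2^{-\ell}+\eta=2^{1-\ell}$. No state is visited twice, so a randomized stationary policy is a mixture of deterministic ones and earns no more. A time-dependent policy reads each $b_v$ from the clock, plays $a_v=b_v$, and earns 1. □

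## Appendix A. Proof of Lemma 4.1

Fix $\lambda$ and $\pi\in\mathcal A^W$. Write $F=F_\pi$, $Z=Z_\pi$, and $h(\pi)=\Pr[Z\le x]$. For a series $B$ with non-negative coefficients, define

$$c(B)=\sum_jB_j\lambda^j\Pr[x-j<Z\le x].$$

This functional is linear and monotone in the coefficients. The probability in it is non-decreasing in $j$, so for any two such series,

$$c(BC)\ge B(\lambda)\,c(C).\tag{7}$$

The function $\Psi$ depends on $\lambda$ both through $h$ and through $\nu^W_\lambda$. We bound the two contributions separately.

**The change of $h$.** Let $\Lambda=zF'/F$. We have $\mathbb EZ=\Lambda(\lambda)$. Comparing coefficients in $zF'=\Lambda F$ gives $\mathbb E[Z;Z\le x]=\sum_j\Lambda_j\lambda^j\Pr[Z\le x-j]$. Therefore

$$-\lambda\frac{\partial h}{\partial\lambda}=\mathbb E[\mathbb EZ-Z;\,Z\le x]=c(\Lambda)=\mathbb E\Big[\sum_{j>x-Z}\Lambda_j\lambda^j;\ Z\le x\Big].\tag{8}$$

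Each of the $k$ factors in (2) has the form $1/(1-L)$, where $L$ is the generating function of a first return time, possibly of total mass less than 1. That factor contributes $zL'/(1-L)$ to $\Lambda$. The coefficients of this series are non-negative. Their sum up to degree $J$ is the expected total length of the excursions completed by time $J$, which is at most $J$. Hence $\Lambda[\le J]\le kJ$. For an integer $y\ge0$, summation by parts gives

$$\sum_{j>y}\Lambda_j\lambda^j\le(1-\lambda)\sum_{J>y}kJ\lambda^J=k\lambda^{y+1}\Big(y+\frac1{1-\lambda}\Big).$$

Taking $y=x-Z$ in (8), we obtain

$$c(\Lambda)\le k\lambda\Big(x+\frac1{1-\lambda}\Big)\kappa_\pi.\tag{9}$$

**The change of $\nu^W_\lambda$.** Let $s\in W$, and abbreviate $g=G^{\mathcal S}_\pi(s,s)$ and $g_W=G^W_\pi(s,s)$. By (1) and (2),

$$F=F^-Q,\qquad\text{where}\quad F^-=\frac{\Delta_\pi^{W\setminus\{s\}}}{\Delta_\pi^{\mathcal S\setminus\{s\}}},\qquad Q=\frac g{g_W}.$$

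The series $F^-$ is (2) for the process with $s$ deleted. It has non-negative coefficients and does not depend on $\pi(s)$.

Split the first-return walks at $s$ into those that stay in $W$, with series $A$, and the rest, with series $B$. Then $g_W=1/(1-A)$ and $g=1/(1-A-B)$, so $Q=1+Bg$. Thus $Q$ has non-negative coefficients and constant term 1.

It follows that $Z$ is distributed as a sum $Z^-+Z^+$ of independent non-negative integers, corresponding to $F^-$ and $Q$. Such a decomposition holds for every value of $\pi(s)$, with the same $Z^-$. So rewriting $\pi(s)$ cannot raise $h$ above $\Pr[Z^-\le x]$, and

$$\partial_sh(\pi)\le\Pr[Z^-\le x<Z]=\sum_{j\ge1}\frac{Q_j\lambda^j}{Q(\lambda)}\Pr[x-j<Z^-\le x].$$

Since $\Pr[Z^+=0]=1/Q(\lambda)$, we have $\Pr[Z^-=i]/Q(\lambda)\le\Pr[Z=i]$ for every $i$. Hence $\partial_sh(\pi)\le c(Q-1)$. By (7),

$$g_W(\lambda)\,\partial_sh(\pi)\le c\big(g_W(Q-1)\big)=c(g-g_W).$$

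By (1) and (2),

$$\Lambda=\sum_{s\in W}\big(G^{\mathcal S}_\pi(s,s)-G^W_\pi(s,s)\big)+\sum_{s\notin W}\big(G^{\mathcal S}_\pi(s,s)-1\big),$$

and every summand has non-negative coefficients. Consequently, at $z=\lambda$,

$$\sum_{s\in W}G^W_\pi(s,s)\,\partial_sh(\pi)\le c(\Lambda).\tag{10}$$

**Conclusion.** Differentiate $\Psi=\sum_\pi\nu^W_\lambda(\pi)h(\pi)$ by the product rule. Apply (8) to one part, and Lemma 3.3 with (10) to the other. This gives

$$-\lambda\Psi'\le\Big(1+\frac\lambda{1-\lambda}\Big)\mathbb E_{\nu^W_\lambda}[c(\Lambda)]=\frac{\mathbb E_{\nu^W_\lambda}[c(\Lambda)]}{1-\lambda}.$$

The lemma now follows from (9). □
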